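# How abruptly can heat flow turn the lasso into the group lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat flow penalty of Ghosh and Mukherjee deforms the lasso into the group lasso by diffusing the squared coefficients along a network of variables. We ask how abrupt this deformation can be, and answer the question for arbitrary weighted networks. Let $m$ be the largest group size, so that the two end penalties differ by a factor of at most $\sqrt m$. Multiplying the flow time by $K$ multiplies the penalty by at most $m^{1/2-c2^{-K}}$, and the order $2^{-K}$ is optimal. In particular, the passage from lasso to group lasso at a co-ordinate vector requires the time to grow by a factor $\log_2\log m-O(1)$, and the base $2$ is sharp. Changing the edge weights separately has a stronger effect. We find the exact power of $m$ by which the penalty can change when each weight changes by a factor of at most $K$. The exponent reaches $1/2$ precisely at $K=3+2\sqrt2$. The same exponent is the sharp price of a misspecified network in an oracle inequality for prediction. The upper bounds are non-asymptotic and involve neither the spectral gap nor the degrees.

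## 1 Introduction

Structural information in a learning problem often comes as a network on the explanatory variables. Diffusion is a convenient way to use it, since it needs only local access to the network and no preliminary clustering. Ghosh and Mukherjee (2022, 2025) built a penalty on this principle. It equals the lasso penalty at time zero, and it tends to the group lasso penalty of the connected components as the flow time grows.

Neither input to this construction is known exactly. The flow time is tuned, and the edge weights are often estimated. The two ends of the interpolation are also far apart: in a group of $m$ variables, a single non-zero coefficient costs $\sqrt m$ times more under the group lasso than under the lasso. This suggests a question.

> *By how much must the flow time, or the edge weights, be changed in order to carry the penalty of a given vector from one end to the other?*

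There are reasons to expect that very little suffices. Random walks can approach equilibrium abruptly, and bounded changes of conductances can send them to entirely different parts of a graph.

In the present work we show that the penalty nevertheless obeys two universal limits. No bounded multiple of the flow time changes it by a factor $m^{1/2-o(1)}$, and a complete passage needs a multiple of about $\log_2\log m$. Bounded errors in the individual weights can change it by $m^{1/2-o(1)}$, but only if they are allowed to reach the factor $3+2\sqrt2\approx5.83$. We construct networks showing that both limits are sharp. The proofs are given in the appendix.

## 2 The lasso, the group lasso and diffusion penalties

The lasso (Tibshirani, 1996) penalises $\|\beta\|_1$. Given a partition of the variables into groups $\mathcal C$, the group lasso (Yuan and Lin, 2006) penalises
$$\mathrm{GL}(\beta)=\sum_{\mathcal C}\sqrt{|\mathcal C|}\,\|\beta_{\mathcal C}\|_2 .$$

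Ghosh and Mukherjee (2022) bound the difference between their penalty and $\mathrm{GL}$ by a term of order $p^{3/2}e^{-t\lambda_g/2}$. Here $p$ is the number of variables and $\lambda_g$ is the spectral gap. Their 2025 paper emphasises intermediate times, chosen by cross-validation. Chew et al. (2026) develop a companion penalty for the exclusive lasso, again with an approximation error governed by $\lambda_g$. Such bounds give stability once the flow has mixed, but do not control the transition itself.

The effect of changing conductances has a long history in probability. Parabolic Harnack inequalities are stable (Barlow and Bass, 2004), as is the decay of return probabilities on groups (Pittet and Saloff-Coste, 2000). The Liouville property and the mixing time are unstable (Benjamini, 1991; Ding and Peres, 2013; Hermon and Kozma, 2024). Iterated logarithms appear in upper bounds on mixing times and in estimates of their precision (Diaconis and Saloff-Coste, 1996; Kozma, 2007). Here one appears as a universal lower bound on a ratio of two times. We know of no earlier version of either of our two limits, for the penalty or for random walks.

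## 3 Laplacian geometry and the heat flow penalty

A *network* is a family of weights $w_{xy}=w_{yx}\ge0$ on pairs of distinct elements of $\{1,\dots,p\}$. Its Laplacian is $(Lf)(x)=\sum_yw_{xy}(f(x)-f(y))$, and $P_t=e^{-tL}$. The groups are its connected components, and $m\ge2$ denotes the largest group size. With operations on vectors taken entrywise, the heat flow penalty is
$$\Lambda_t(\beta)=\Lambda^w_t(\beta)=\sum_{x=1}^p\sqrt{(P_t\beta^2)(x)} .$$

Although it was introduced as a non-convex penalty, $\Lambda_t$ is a norm. Indeed, $P_t$ has non-negative entries, so $\Lambda_t$ is a sum of weighted Euclidean seminorms, as in Jenatton et al. (2011). It is non-decreasing in $t$, and
$$\|\beta\|_1\le\Lambda_t(\beta)\le\mathrm{GL}(\beta)\le\sqrt m\,\|\beta\|_1 ;\tag{1}$$
see Appendix A. For a co-ordinate vector $e_x$, the quantity $2\log\Lambda_t(e_x)$ is the Rényi entropy of order $1/2$ of the random walk started at $x$.

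We call $w'$ a *$K$-perturbation* of $w$ if $K^{-1}w_{xy}\le w'_{xy}\le Kw_{xy}$ for all $x,y$. The two networks then have the same groups. Multiplying the time by $K$ is the special case $w'=Kw$.

For a connected network and $\beta\ne0$, we define the *angle* $\vartheta=\vartheta^w_t(\beta)\ge0$ by
$$\Lambda^w_t(\beta)=m^{-\frac12\sinh^2\vartheta}\,\mathrm{GL}(\beta).\tag{2}$$
By (1), it lies in $[0,\vartheta_*]$, where $\vartheta_*=\log(1+\sqrt2)$. The group lasso has angle $0$, and the lasso at a co-ordinate vector has angle $\vartheta_*$.

## 4 Theoretical guarantees

### 4.1 Changing the flow time

**Theorem 1.** *For every network, every $\beta\in\mathbb R^p$, every $t>0$ and every $K\ge1$,*
$$\Lambda_{Kt}(\beta)\le m^{\frac12-\frac{2^{-K}}{1000}}\,\Lambda_t(\beta).$$

**Corollary 2.** *Let the network be connected. Suppose that $0<\|\beta\|_0<m$ and that the non-zero entries of $\beta$ have equal modulus. If $C>1$ and $0<t<t'$ satisfy*
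$$\Lambda_t(\beta)\le C\|\beta\|_1\qquad\text{and}\qquad\Lambda_{t'}(\beta)\ge\mathrm{GL}(\beta)/C,$$
*then*
$$\frac{t'}{t}\ge\log_2\log\frac m{\|\beta\|_0}-\log_2\log C-12 .$$

The hypothesis concerns only the vector $\beta$. Other parts of the network may mix arbitrarily fast, so the bound at time $t$ cannot be iterated using the semigroup property.

### 4.2 Changing the edge weights

Put $K_*=e^{2\vartheta_*}=3+2\sqrt2$, and define
$$\kappa(K)=\begin{cases}\dfrac34-\dfrac18\Big(\dfrac K{K_*}+\dfrac{K_*}K\Big),&1\le K\le K_*,\\[2mm]\dfrac12,&K\ge K_*.\end{cases}$$

**Theorem 3.** *Let $w'$ be a $K$-perturbation of $w$. For all $t>0$ and $\beta\in\mathbb R^p$,*
$$m^{-\kappa(K)}\Lambda^w_t(\beta)\le\Lambda^{w'}_t(\beta)\le m^{\kappa(K)}\Lambda^w_t(\beta).\tag{3}$$
*If the network is connected and $\beta\neq0$, then more precisely*
$$\big|\vartheta^{w'}_t(\beta)-\vartheta^w_t(\beta)\big|\le\tfrac12\log K.\tag{4}$$

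Differentiation gives $\kappa(K)\le(\log K)/\sqrt2$. Weights estimated with relative error $o(1/\log m)$ therefore give the right penalty up to a factor $1+o(1)$, simultaneously for all $t$ and $\beta$. Likewise, a geometric grid of flow times with ratio $1+\delta/\log m$ resolves the penalties in its range to within a factor $e^{\delta}$.

Near the group lasso, less accuracy is needed. If $\Lambda^w_t(\beta)$ is within a constant factor of $\mathrm{GL}(\beta)$, then (4) shows that this persists under relative errors of order $1/\sqrt{\log m}$.

### 4.3 Prediction with a misspecified network

In the linear model $y=X\beta^*+\varepsilon$ with $n$ observations, let $\hat\beta^{w}$ be any minimiser of $\frac1{2n}\|y-X\beta\|_2^2+\lambda\Lambda^w_t(\beta)$. Theorem 3 combines with the standard slow-rate argument (Bühlmann and van de Geer, 2011) to give the following.

**Corollary 4.** *If $w'$ is a $K$-perturbation of $w$ and $\lambda\ge\|X^\top\varepsilon\|_\infty/n$, then*
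$$\frac1n\|X(\hat\beta^{w'}-\beta^*)\|_2^2\le\inf_\beta\Big\{\frac1n\|X(\beta-\beta^*)\|_2^2+4\lambda\,m^{\kappa(K)}\Lambda^w_t(\beta)\Big\}.$$

The statement is deterministic, so $w'$ and $t$ may depend on the data.

### 4.4 An entropic perspective

The proofs express $2\log\Lambda_t(\beta)$ through a path of probability measures. Up to an initial term, it is the entropy gained along the path minus the cost of steering the random walk along it.

The path is a Schrödinger bridge (Léonard, 2014). The representation is a graph analogue of the dynamical formulas of Chen et al. (2016) and Gentil et al. (2017). The steering cost is the usual rate function for currents of a jump process (Maes and Netočný, 2008; Mielke et al., 2014).

We add two ingredients. The first is a sharp inequality for the cost on one edge in terms of the entropy produced there, which leads to Theorem 3. For Theorem 1 we use a whole family of accelerated copies of the bridge, each stopped when its time runs out. Integrating the resulting inequalities produces the constant $\log2$.

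## 5 Extremal networks

### 5.1 Birth and death networks

The fastest transitions occur on layered networks whose layers grow geometrically and whose jump rates grow linearly.

**Theorem 5.** *For every $b\in(1,2)$ there are $C,t>0$ with the following property. For arbitrarily large $m$, there are a connected network on $m$ vertices and a non-zero $\beta\in\{0,1\}^m$ with $\|\beta\|_0\le C$, such that*
$$\Lambda_t(\beta)\le C\|\beta\|_1,\qquad\Lambda_{Kt}(\beta)\ge C^{-1}m^{-\frac1{2(b^K-1)}}\,\mathrm{GL}(\beta)\quad\text{for all }K\ge1 .$$

Letting $b\uparrow2$ shows that the exponent in Theorem 1 cannot be lowered below $\frac12-\frac1{2(2^K-1)}$. Its optimal distance from $1/2$ is thus of exact order $2^{-K}$. Taking $K=\log_b(1+\log m)$ shows that $\log_2\log m$ in Corollary 2 cannot be replaced by $\log_b\log m$ for any $b<2$.

### 5.2 Strips with traps

For general perturbations we use a drifted walk in a strip lined with traps. Changing the weights turns the drift towards the traps. The idea of redirecting a walk in this way is taken from Benjamini (1991) and Ding and Peres (2013). The geometry below makes it attain (4) over the whole range of angles.

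**Theorem 6.** *Let $\vartheta,\vartheta'\in[0,\vartheta_*]$ satisfy $|\vartheta-\vartheta'|\le\frac12\log K$, and let $\delta>0$. For arbitrarily large $m$, there are a connected network $w$ on $m$ vertices, a $K$-perturbation $w'$, a vertex $o$ and a time $t$ such that*
$$|\vartheta^w_t(e_o)-\vartheta|<\delta,\qquad|\vartheta^{w'}_t(e_o)-\vartheta'|<\delta .$$
*In particular, the exponent $\kappa(K)$ in (3) is optimal for every $K$.*

The loss is also felt by the estimator.

**Corollary 7.** *Let $K\ge1$ and $\lambda,\delta>0$. For arbitrarily large $n=p=m$ and $X=\sqrt n\,I_n$, there are $w$, a $K$-perturbation $w'$, a time $t$ and $\beta^*\ne0$ such that, whenever $\|X^\top\varepsilon\|_\infty/n\le\lambda/2$,*
$$\|\hat\beta^{w}-\beta^*\|_2^2\le4\lambda\Lambda^w_t(\beta^*),\qquad\|\hat\beta^{w'}-\beta^*\|_2^2\ge\tfrac12\lambda\,m^{\kappa(K)-\delta}\Lambda^w_t(\beta^*).$$

## 6 Conclusion

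There are limits, independent of the network, on how abruptly heat flow can turn the lasso into the group lasso. The passage requires a factor of about $\log_2\log m$ in the flow time. At the level of exponents, it requires a factor $3+2\sqrt2$ in the individual weights.

Some questions remain. For weights we have found the exact exponent, while for time we have found only the exact order of its distance from $1/2$. For a doubling of the time, Theorems 3 and 5 place the exponent between $1/3$ and $0.343$. Our extremal networks are weighted, and smaller exponents may hold for restricted classes of graphs. Finally, we have treated the exact heat kernel, and not its Monte Carlo approximation.

## A Generalities

### A.1 Monotonicity and reductions

The matrix $P_s$ is symmetric and stochastic. For $f\ge0$, Jensen's inequality gives
$$\sum\sqrt{P_sf}\ge\sum P_s\sqrt f=\sum\sqrt f .$$
Taking $f=P_t\beta^2$ shows that $\Lambda_t(\beta)$ is non-decreasing, with $\Lambda_0(\beta)=\|\beta\|_1$. Cauchy–Schwarz on each component gives $\Lambda_t\le\mathrm{GL}$, and (1) follows.

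The penalty is additive over components and depends only on $|\beta|$. It is also continuous in $\beta$. In proving Theorems 1 and 3 we may therefore assume that **the network is connected and $\beta$ is strictly positive and non-constant**.

### A.2 The bridge associated with the penalty

Fix $T>0$. For $0\le s\le T$, set
$$f_s=P_s\beta^2,\qquad g_s=P_{T-s}\big(f_T^{-1/2}\big),\qquad\rho_s=\frac{f_sg_s}{\Lambda_T(\beta)} .$$
By symmetry, $\langle f_s,g_s\rangle=\Lambda_T(\beta)$. Thus $\rho_s$ is a smooth path of strictly positive probability vectors.

Orient each edge $e=(x,y)$ arbitrarily and write $\nabla_e\varphi=\varphi(y)-\varphi(x)$. Define the current
$$J_e(s)=\frac{w_e\,[f_s(x)g_s(y)-f_s(y)g_s(x)]}{\Lambda_T(\beta)} .$$
The equations $\dot f=-Lf$ and $\dot g=Lg$ give
$$\langle\dot\rho_s,\varphi\rangle=\sum_eJ_e(s)\nabla_e\varphi\qquad\text{for every }\varphi.\tag{S.1}$$

With $\mathrm{Ent}(\rho)=-\langle\rho,\log\rho\rangle$, put
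$$S(s)=\mathrm{Ent}(\rho_s)-\mathrm{Ent}(\rho_0),\qquad B=2\langle\rho_0,\log(\beta/\rho_0)\rangle .$$
By (S.1), $\dot S=\sum_e\sigma_e$, where $\sigma_e=J_e\log(\rho_s(x)/\rho_s(y))$. Also,
$$B+S(T)=\langle\rho_0,\log(\beta^2/\rho_0)\rangle+\mathrm{Ent}(\rho_T).\tag{S.2}$$
Jensen's inequality now gives
$$S(T)\le\log m,\qquad B\le2\log\|\beta\|_1,\qquad B+S(T)\le2\log\mathrm{GL}(\beta).\tag{S.3}$$

The cost of carrying the current $J_e(s)$ on an edge of weight $v>0$ is
$$I_{e,s}(v)=\max_{\xi\in\mathbb R}\Big\{J_e(s)\xi-v\big[\rho_s(x)(e^\xi-1)+\rho_s(y)(e^{-\xi}-1)\big]\Big\}\ge0 .\tag{S.4}$$
The function in braces is strictly concave and tends to $-\infty$ in both directions. For $v=w_e$, its derivative vanishes at $\xi=\nabla_e\log g_s$. We write
$$h(s)=\sum_eI_{e,s}(w_e),\qquad H=\int_0^Th(s)\,ds .$$
If $h(s)=0$, every maximiser is $0$, so $g_s$ is constant. Since the heat operators are invertible, $\beta$ would then be constant. Hence $h>0$ throughout.

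## B Theoretical analysis

### B.1 Statements of auxiliary lemmas

The first lemma uses one bridge to bound the penalty for other weights and other times.

**Lemma 8.** *Let $w'$ have the same edges as $w$, let $0<\tau\le T$, and let $u:[0,\tau]\to(0,\infty)$ be continuous. Put $t'=\int_0^\tau ds/u(s)$. Then*
$$2\log\Lambda^{w'}_{t'}(\beta)\ge B+S(\tau)-\int_0^\tau\sum_eI_{e,s}\big(w'_e/u(s)\big)\,ds .$$
*Equality holds for $w'=w$, $u\equiv1$ and $\tau=T$, so that*
$$2\log\Lambda^w_T(\beta)=B+S(T)-H.\tag{S.5}$$

The second controls the change in cost.

**Lemma 9.** *For every $s$ we have $h(s)+\dot S(s)\ge0$. If $e^{-2r}\le v_e/w_e\le e^{2r}$ for all edges, then*
$$\Big(\sum_eI_{e,s}(v_e)\Big)^{1/2}\le\cosh r\,\sqrt{h(s)}+\sinh r\,\sqrt{h(s)+\dot S(s)} .$$

### B.2 Proofs of the lemmas and upper bounds

**Proof of Lemma 8.** Let $L'$ be the Laplacian of $w'$, and write $\Lambda'=\Lambda^{w'}_{t'}(\beta)$. Define
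$$\psi_\tau=(e^{-t'L'}\beta^2)^{-1/2},\qquad\psi_s=\exp\Big(-L'\int_s^\tau\frac{dr}{u(r)}\Big)\psi_\tau .$$
Then $\dot\psi_s=L'\psi_s/u(s)$. By (S.1), with $\xi_e=\nabla_e\log\psi_s$,
$$\frac d{ds}\langle\rho_s,\log\psi_s\rangle=\sum_{e=(x,y)}\Big\{J_e\xi_e-\frac{w'_e}{u}\big[\rho_s(x)(e^{\xi_e}-1)+\rho_s(y)(e^{-\xi_e}-1)\big]\Big\}\le\sum_eI_{e,s}(w'_e/u).$$

We have both $\Lambda'=\sum_x1/\psi_\tau(x)$ and $\Lambda'=\langle\beta^2,\psi_0\rangle$. Jensen's inequality, applied to each expression, gives
$$\log\Lambda'\ge\mathrm{Ent}(\rho_\tau)-\langle\rho_\tau,\log\psi_\tau\rangle,$$
$$\log\Lambda'\ge\mathrm{Ent}(\rho_0)+\langle\rho_0,\log\beta^2\rangle+\langle\rho_0,\log\psi_0\rangle .$$
Adding these and integrating the derivative bound proves the inequality.

In the stated equality case, $\psi_s=g_s$. Each $\xi_e$ is then the maximiser in (S.4), while $\rho_T\propto1/\psi_T$ and $\rho_0\propto\beta^2\psi_0$. Every step is therefore an equality. ∎

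**Proof of Lemma 9.** Fix $s$ and an edge $(x,y)$, and drop them from the notation for $I$, $J$ and $\sigma$. The substitution $\zeta=\xi+\log(\rho(x)/\rho(y))$ in (S.4) gives
$$I(v)+\sigma=\max_\zeta\Big\{J\zeta-v\big[\rho(y)(e^\zeta-1)+\rho(x)(e^{-\zeta}-1)\big]\Big\}\ge0 .$$
Summing over edges proves the first assertion. We claim that
$$|vI'(v)|\le\sqrt{I(v)\,(I(v)+\sigma)} .\tag{S.6}$$

Let $\xi,\zeta$ be the maximisers, which depend smoothly on $v$. Put $c=v\sqrt{\rho(x)\rho(y)}$ and $\chi(z)=\sinh(z/2)/(z/2)$, with $\chi(0)=1$. The first-order condition and the envelope theorem give
$$J=2c\sinh\frac{\xi+\zeta}2=c\,(\xi+\zeta)\,\chi(\xi+\zeta),$$
$$D:=vI'(v)=-4c\sinh\frac\xi2\sinh\frac\zeta2=-c\,\xi\zeta\,\chi(\xi)\chi(\zeta).$$
Since $I=J\xi+D$ and $I+\sigma=J\zeta+D$, we obtain
$$I(I+\sigma)-D^2=c^2(\xi+\zeta)^2\chi(\xi+\zeta)\cdot\xi\zeta\,\big[\chi(\xi+\zeta)-\chi(\xi)\chi(\zeta)\big].$$

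The function $\log\chi$ is the cumulant generating function of the uniform law on $[-\frac12,\frac12]$. It is therefore even, convex and zero at the origin. If $\xi\zeta\ge0$, superadditivity on $[0,\infty)$ makes the bracket non-negative. If $\xi\zeta<0$, then $|\xi+\zeta|\le\max(|\xi|,|\zeta|)$, and the bracket is non-positive. In both cases (S.6) follows.

Inequality (S.6) survives the addition of a positive constant to $I$, which we may send to zero at the end. So assume that $I$ and $I+\sigma$ are positive, and put $\Phi=\sqrt I+\sqrt{I+\sigma}$. As $\sigma$ does not depend on $v$,
$$\Big|\frac{d\log\Phi}{d\log v}\Big|=\frac{|D|}{2\sqrt{I(I+\sigma)}}\le\frac12 .$$
Thus $\Phi(v_e)\le e^r\Phi(w_e)$.

Now $\sqrt I=\frac12(\Phi-\sigma/\Phi)$, and this expression is non-decreasing in $\Phi$ on the relevant range $\Phi\ge\sqrt{|\sigma|}$. Consequently
$$\sqrt{I(v_e)}\le\frac12\Big(e^r\Phi(w_e)-\frac{e^{-r}\sigma}{\Phi(w_e)}\Big)=\cosh r\,\sqrt{I(w_e)}+\sinh r\,\sqrt{I(w_e)+\sigma}.$$
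Minkowski's inequality over the edges completes the proof. ∎

**Proof of Theorem 1.** We may assume $K>1$ and, after rescaling the weights, $t=1$. Use the bridge with $T=K$, and put
$$A=2\log\Lambda_1(\beta)-B,\qquad\Delta=A+H .$$
By (1) and (S.3), $A\ge0$, so $\Delta>0$. By (S.5),
$$2\log\frac{\Lambda_K(\beta)}{\Lambda_1(\beta)}=S(K)-\Delta.\tag{S.7}$$
We shall prove that $S(K)\le500\cdot2^K\Delta$.

*Step 1: accelerated bridges.* Define the positive continuous function
$$k=\tfrac14\Big(\sqrt h+\sqrt{h+\dot S}\Big)^2 .$$
Then $\dot S=4k-4\sqrt{kh}$ and $(\sqrt k-\sqrt h)^2\le k$. For $u\ge1$, Lemma 9 with $e^{2r}=u$ gives
$$\sum_eI_{e,s}(w_e/u)\le c_s(u):=uk+\frac{(\sqrt k-\sqrt h)^2}u-\frac{\dot S}2 .$$
Note that $c_s(1)=h(s)$.

For $E\ge0$, let $u_E(s)=\sqrt{1+E/k(s)}$. The integral $\int_0^Kds/u_E$ decreases continuously from $K$ to $0$ as $E$ grows. Let $E_1>0$ be the value at which it equals $1$.

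For each $E\in(0,E_1]$, choose $\tau_E\le K$ with $\int_0^{\tau_E}ds/u_E=1$. Lemma 8 with $w'=w$ yields
$$A\ge\int_0^{\tau_E}\big(\dot S-c_s(u_E)\big)\,ds.\tag{S.8}$$

*Step 2: the entropy gain is at most $\Delta+E_1$.* We have
$$c_s(u_E)\le h+k(u_E-1)=h+\frac E{u_E+1}\le h+\frac E{u_E}.$$
Since $\tau_{E_1}=K$, inequality (S.8) gives
$$S(K)\le A+H+E_1=\Delta+E_1.\tag{S.9}$$

*Step 3: a constraint for each $E\le E_1$.* Put $\Psi(k,E)=2\sqrt{k(k+E)}-6k$. Using $k(u_E+1/u_E)=2\sqrt{k(k+E)}-E/u_E$, we find
$$c_s(u_E)-\dot S\le\Psi(k,E)+6\sqrt{kh}-E/u_E .$$
Hence (S.8) implies
$$E\le A+\int_0^{\tau_E}\big(\Psi(k,E)+6\sqrt{kh}\big)\,ds .$$

Where $k>E$, we have $\Psi\le-3k$. The integrand there is at most $-3k+6\sqrt{kh}\le3h$.

Where $k\le E$, we have $k=\sqrt{k(k+E)}/u_E\le\sqrt2\,E/u_E$. The integral of $k$ over this part of $[0,\tau_E]$ is thus at most $\sqrt2E$. By Cauchy–Schwarz, the term $6\sqrt{kh}$ contributes at most $8\sqrt{EH}$ there.

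Altogether, writing $\Psi_+$ for the positive part,
$$E\le3\Delta+8\sqrt{E\Delta}+\int_0^K\Psi_+(k(s),E)\,ds\qquad(0<E\le E_1).\tag{S.10}$$

*Step 4: integration over $E$.* For every $k>0$, the substitution $E=kz$ and an integration by parts give
$$\int_0^\infty\Psi_+(k,E)\,\frac{dE}{E^2}=2\int_8^\infty\frac{\sqrt{1+z}-3}{z^2}\,dz=\int_8^\infty\frac{dz}{z\sqrt{1+z}}=\log2 .$$
If $E_1>64\Delta$, divide (S.10) by $E^2$ and integrate over $[64\Delta,E_1]$. This gives
$$\log\frac{E_1}{64\Delta}\le\frac3{64}+2+K\log2 .$$
In all cases, then, $E_1\le496\cdot2^K\Delta$. By (S.9), $S(K)\le500\cdot2^K\Delta$.

Substituting in (S.7), we conclude that
$$2\log\frac{\Lambda_K(\beta)}{\Lambda_1(\beta)}\le\Big(1-\frac{2^{-K}}{500}\Big)S(K).\tag{S.11}$$
The theorem follows from $S(K)\le\log m$. ∎

**Proof of Corollary 2.** For strictly positive non-constant $\beta$, (S.5) and (S.2) give
$$2\log\Lambda_T(\beta)\le2\log\|\beta\|_\infty+\mathrm{Ent}(\rho_0)+\mathrm{Ent}(\rho_T)\le2\log(m\|\beta\|_\infty)-S(T).$$
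Put $K=t'/t$ and $a=2^{-K}/500$. Using this bound on $S(T)$ in (S.11) gives
$$\frac{\Lambda_{t'}(\beta)}{\Lambda_t(\beta)}\le\Big(\frac{m\|\beta\|_\infty}{\Lambda_{t'}(\beta)}\Big)^{1-a}.$$
By continuity and invariance under sign changes, this holds for every $\beta\ne0$.

Under the hypotheses, with $q=m/\|\beta\|_0$, the left side is at least $\sqrt q/C^2$. The right side is at most $Cq^{(1-a)/2}$. Hence $a\log q\le6\log C$, that is, $2^K\ge\log q/(3000\log C)$. Finally, $3000<2^{12}$. ∎

**Proof of Theorem 3.** Use the bridge of $w$ with $T=t$. Put $r=\frac12\log K$, $M=\log m$ and $H'=\int_0^t\sum_eI_{e,s}(w'_e)\,ds$. Lemma 9 and Minkowski's inequality in $s$ give
$$\sqrt{H'}\le\cosh r\,\sqrt H+\sinh r\,\sqrt{H+S(t)} .$$

Let $\vartheta,\vartheta'$ be the angles for $w,w'$. The quantity $Q=2\log\mathrm{GL}(\beta)-B-S(t)$ is non-negative by (S.3). From (2) and Lemma 8,
$$M\sinh^2\vartheta=H+Q,\qquad M\sinh^2\vartheta'\le H'+Q .$$
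The triangle inequality in $\mathbb R^2$ and the bound $S(t)\le M$ now yield
$$\sqrt{H'+Q}\le\cosh r\,\sqrt{H+Q}+\sinh r\,\sqrt{H+Q+M}=\sqrt M\,\sinh(\vartheta+r).$$
Thus $\vartheta'\le\vartheta+r$. Exchanging the two networks proves (4).

The function $\sinh^2$ is convex and increasing on $[0,\vartheta_*]$, and $\sinh\vartheta_*=1$. Therefore
$$\tfrac12\big|\sinh^2\vartheta-\sinh^2\vartheta'\big|\le\tfrac12\Big(1-\sinh^2\big((\vartheta_*-r)_+\big)\Big)=\kappa(K),\tag{S.12}$$
which is (3). ∎

**Proof of Corollary 4.** Write $\hat\beta=\hat\beta^{w'}$ and $\Lambda'=\Lambda_t^{w'}$. For any $\beta$, optimality gives
$$\frac1{2n}\|X(\hat\beta-\beta^*)\|_2^2\le\frac1{2n}\|X(\beta-\beta^*)\|_2^2+\frac1n\varepsilon^\top X(\hat\beta-\beta)+\lambda\Lambda'(\beta)-\lambda\Lambda'(\hat\beta).$$
By (1), the noise term is at most $\lambda\Lambda'(\hat\beta)+\lambda\Lambda'(\beta)$. Multiply by $2$ and apply (3). ∎

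## C Analysis of the extremal networks

### C.1 Networks from reversible chains

Take a finite connected graph with at least two vertices, conductances $c(x,y)$ and positive integer masses $N(x)$. Replace each vertex $x$ by a set $V_x$ of $N(x)$ variables. Join every element of $V_x$ to every element of $V_y$ with weight $c(x,y)/(N(x)N(y))$. The result is a connected network on $m=\sum_xN(x)$ vertices.

Its random walk projects to the chain $Y$ with jump rates $c(x,y)/N(x)$. This chain is reversible with respect to $\nu=N/m$. For $\beta=\mathbf 1_{V_o}$, reversibility shows that $P_t\beta^2$ equals $N(o)\mathbb P_o(Y_t=y)/N(y)$ on $V_y$. Hence
$$\frac{\Lambda_t(\beta)}{\|\beta\|_1}=\sum_y\sqrt{\frac{N(y)}{N(o)}\mathbb P_o(Y_t=y)},\qquad\frac{\Lambda_t(\beta)}{\mathrm{GL}(\beta)}=\sum_y\sqrt{\nu(y)\mathbb P_o(Y_t=y)} .\tag{S.13}$$

The spectral decomposition gives $\mathbb P_y(Y_s=y)\ge\nu(y)$ for all $s$. If $T_y$ is the hitting time of $y$, the strong Markov property therefore yields
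$$\frac{\Lambda_t(\beta)}{\mathrm{GL}(\beta)}\ge\nu(y)\sqrt{\mathbb P_o(T_y\le t)} .\tag{S.14}$$

### C.2 Birth and death networks

**Proof of Theorem 5.** Choose $q>1$ with $b<1+1/q$. Then choose an integer $N_0$ so large that
$$t:=(1+1/N_0)\log b<\log(1+1/q).$$
On the path $\{0,\dots,R\}$, take $o=0$ and
$$N(j)=\lceil N_0q^j\rceil,\qquad c(j,j+1)=\frac{N_0\,q^{j+1}(j+1)}{q-1}.$$
Let $\beta=\mathbf 1_{V_0}$. We have $m\ge q^R$ and $\nu(R)\ge(q-1)/(2q)$.

Let $Y^0$ be the chain on $\{0,1,\dots\}$, started at $0$, with birth rates $q(j+1)/(q-1)$ and death rates $j/(q-1)$. This is a linear birth and death process with immigration, and its law is geometric (Kendall, 1948):
$$\mathbb P(Y^0_s\ge j)=z(s)^j,\qquad z(s)=\frac{q(e^s-1)}{qe^s-1}.$$
Indeed, the forward equations reduce to $\dot z=(1-z)(q-z)/(q-1)$ with $z(0)=0$.

Each jump of $Y^0$ is upwards with probability at least $q/(q+1)$. So, from $j$, the chain never goes below $j$ with probability at least $1-1/q$. Its hitting times therefore satisfy
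$$z(s)^j\le\mathbb P(T^0_j\le s)\le\frac q{q-1}z(s)^j .$$

Until it reaches $R$, the chain $Y$ is $Y^0$ with every holding time multiplied by a factor in $[1,1+1/N_0]$. It follows that
$$\mathbb P_0(Y_t=j)\le\frac q{q-1}z(t)^j,\qquad\mathbb P_0(T_R\le Kt)\ge z(K\log b)^R .$$

The condition $e^t<1+1/q$ is equivalent to $qz(t)<1$. By (S.13),
$$\frac{\Lambda_t(\beta)}{\|\beta\|_1}\le\sqrt{\frac{2q}{q-1}}\,\sum_{j\ge0}(qz(t))^{j/2},$$
which is finite and independent of $R$.

On the other hand,
$$\log\frac1{z(s)}\le\frac{q-1}{q(e^s-1)}\le\frac{\log q}{e^s-1}.$$
Applying (S.14) at $y=R$ gives
$$\frac{\Lambda_{Kt}(\beta)}{\mathrm{GL}(\beta)}\ge\frac{q-1}{2q}\exp\Big(-\frac{R\log q}{2(b^K-1)}\Big)\ge\frac{q-1}{2q}\,m^{-\frac1{2(b^K-1)}} .$$
Since $R$ is arbitrary, the theorem follows. ∎

### C.3 Strips with traps

**Proof of Theorem 6.** *The networks.* Fix $\eta>0$ and an integer $W\ge2$, and let $R$ be large. For $x\in\mathbb Z^2$, write $\ell(x)=x_1+x_2$. Put
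$$U=\{x:\ 0\le\ell(x)<R,\ |x_1-x_2|<W\},\qquad o=(0,0).$$
Let $\partial U$ be the outer vertex boundary of $U$. Our graph has vertex set $U\cup\partial U$, and its edges are the lattice edges that meet $U$.

Set $\mu_1=e^{2\vartheta}$ and $\mu_2=e^{-2\vartheta}$. The conductances and masses are
$$c(x,x+e_i)=\mu_i\,e^{\eta(2\ell(x)+1)},\qquad N(x)=\begin{cases}\lceil e^{2\eta\ell(x)}\rceil,&x\in U,\\R^2\lceil e^{2\eta\ell(x)}\rceil,&x\in\partial U.\end{cases}$$
Section C.1 turns these data into a network $w$. Using $\vartheta'$ in place of $\vartheta$ gives a network $w'$ on the same vertices. It is a $K$-perturbation of $w$, because $e^{2|\vartheta-\vartheta'|}\le K$.

We take $t=R^2$ and $\beta=\mathbf 1_{V_o}$. Since $N(o)=1$, this is a co-ordinate vector $e_o$. We estimate its angle for $w$; the argument for $w'$ is identical. Below, $c$ and $C$ denote positive constants independent of $R$.

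We have $m\asymp R^2e^{2\eta R}$. Moreover $\nu(y)\le Ce^{2\eta(\ell(y)-R)}$ for all $y$, and $\nu(y)\ge c$ when $\ell(y)=R$. The jump rate along any edge from a vertex of $U$ lies in $[c,C]$. From a vertex of $\partial U$ it is at most $C/R^2$.

*Harmonic functions.* For $\omega\in[0,\pi/2)$, let $v>0$ be the unique solution of
$$\sum_{i=1}^2\sqrt{\mu_i^2+v^2}=\frac{(\mu_1+\mu_2)\cosh\eta}{\cos\omega}.$$
Define $\alpha_i>0$ by $\mu_i\sinh\alpha_i=v$, and put $\gamma_\omega=\frac12(\alpha_1+\alpha_2)-\eta$. This depends continuously on $\omega$.

For complex $\zeta_1,\zeta_2$, direct substitution shows that $\exp\sum_i(\zeta_i-\eta)x_i$ is harmonic for $Y$ on $U$ whenever
$$\sum_i\mu_i(\cosh\zeta_i-\cosh\eta)=0.$$
Both pairs $(\pm\alpha_1+\mathrm i\omega,\ \pm\alpha_2-\mathrm i\omega)$, with matching signs, satisfy this equation. Taking real parts, the functions
$$F_\pm(x)=e^{\pm(\alpha_1x_1+\alpha_2x_2)-\eta\ell(x)}\cos\big(\omega(x_1-x_2)\big)$$
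are harmonic on $U$. Since the width is fixed, the exponential factor of $F_+$ is comparable to $e^{\gamma_\omega\ell(x)}$.

For $\omega=0$ and $\eta\downarrow0$, the identity $\mu_1\mu_2=1$ gives $v\sim\eta$, and so $\alpha_i\sim\eta/\mu_i$. Hence
$$\frac{\gamma_0}{2\eta}\longrightarrow\frac{\mu_1+\mu_2}4-\frac12=\sinh^2\vartheta.\tag{S.15}$$

*Upper bound on the penalty.* Take $\omega=0$, so that $F_+>0$. The generator of $Y$ applied to $F_+$ vanishes on $U$ and is at most $CR^{-2}F_+$ on $\partial U$. By Grönwall's inequality, $\mathbb E_oF_+(Y_t)\le C$. Thus $\mathbb P_o(Y_t=y)\le Ce^{-\gamma_0\ell(y)}$, and (S.13) gives
$$\frac{\Lambda_t(\beta)}{\mathrm{GL}(\beta)}\le C\sum_{j=-1}^Re^{\eta(j-R)-\gamma_0j/2}\le CR\,e^{-R\min(\gamma_0/2,\,\eta)} .\tag{S.16}$$

*Lower bound on the penalty.* Take $\omega=\pi/(2W)$. Choose $C_0>0$, independent of $R$, so that $F=F_+-C_0F_-$ is non-positive at the boundary vertices with $\ell=-1$. The function $F$ vanishes on the sides $|x_1-x_2|=W$. On the top $\ell=R$, it is at most $Ce^{\gamma_\omega R}$.

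Fix $j$, independent of $R$, such that $F(j,j)>0$. Optional stopping shows that the chain started at $(j,j)$ leaves $U$ through the top with probability at least $ce^{-\gamma_\omega R}$. From $o$, the chain reaches $(j,j)$ before leaving $U$ with probability at least $c$.

From any vertex of $U$, at most $2W$ steps in the direction $e_1$ lead out of $U$. The chain therefore exits within unit time with probability at least $c$. So the exit time exceeds $R^2$ with probability at most $e^{-cR^2}$.

For large $R$, one of the boundedly many top vertices $y$ consequently satisfies $\mathbb P_o(T_y\le t)\ge ce^{-\gamma_\omega R}$. By (S.14),
$$\frac{\Lambda_t(\beta)}{\mathrm{GL}(\beta)}\ge c\,e^{-\gamma_\omega R/2}.\tag{S.17}$$

*Choice of parameters.* Since $\log m=2\eta R+O(\log R)$, the bounds (S.16) and (S.17) give, as $R\to\infty$,
$$\min\Big(\frac{\gamma_0}{2\eta},1\Big)-o(1)\le\sinh^2\vartheta^w_t(e_o)\le\frac{\gamma_{\pi/(2W)}}{2\eta}+o(1).$$
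Choose $\eta$ small, then $W$ large, then $R$ large, simultaneously for $\vartheta$ and $\vartheta'$. By (S.15) and $\sinh^2\vartheta\le1$, both sides are as close as desired to $\sinh^2\vartheta$. The same holds for $w'$.

Finally, the choice $\vartheta=\vartheta_*$ and $\vartheta'=(\vartheta_*-\frac12\log K)_+$ gives equality in (S.12). This proves that $\kappa(K)$ is optimal. ∎

### C.4 Sharpness for the estimator

**Proof of Corollary 7.** By Theorem 6, choose networks with $\Lambda^{w'}_t(e_o)\ge m^{\kappa(K)-\delta}\Lambda^w_t(e_o)$. Put
$$\beta^*=\tfrac\lambda2\Lambda^{w'}_t(e_o)\,e_o .$$
The bound for $\hat\beta^w$ is Corollary 4 with $K=1$ and $\beta=\beta^*$.

For every $\beta$, we have $\Lambda^{w'}_t(\beta)\ge|\beta_o|\Lambda^{w'}_t(e_o)$. Together with (1), this gives
$$\frac1n\langle X^\top y,\beta\rangle\le\frac\lambda2\Lambda^{w'}_t(e_o)|\beta_o|+\frac\lambda2\|\beta\|_1\le\lambda\Lambda^{w'}_t(\beta).$$
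Hence $0$ is the unique minimiser for $w'$. Its squared error is
$$\|\beta^*\|_2^2=\tfrac\lambda2\Lambda^{w'}_t(\beta^*)\ge\tfrac\lambda2\,m^{\kappa(K)-\delta}\Lambda^w_t(\beta^*).\qquad∎$$
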